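# How Far Ahead Must the Strongest Enemy Plan? Tight Bounds for Temporally Coupled $\ell_\infty$ Evasion Attacks on Linear RL Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

PA-AD (Sun et al., 2022) finds the strongest observation attack on a deterministic reinforcement learning (RL) agent with a director that has only $|\mathcal A|$ commands, whatever the dimension of the observations. This guarantee assumes that each perturbation can be chosen freely, yet PA-AD is also used when consecutive perturbations must be close. We determine how large the director must then be.

Take as benchmark the strongest attack with $\ell_\infty$ budget $\epsilon$ whose perturbation changes by at most $\bar\epsilon$ per step. Allow our attacker a change of $v$, where $\bar\epsilon<v<2\epsilon$. For deterministic linear victims in finite MDPs with at most $b\ge2$ successors per state-action pair, matching the benchmark takes, in the worst case,
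$$\Theta\big(b^{k}\log(|\mathcal S||\mathcal A|)\big)\ \text{ bits per command},\qquad k=\Big\lceil\frac{2\epsilon-v}{v-\bar\epsilon}\Big\rceil ,$$
with absolute constants. The lower bound applies even to attacks that achieve only a little over a tenth of the optimal damage. Under the Exponential Time Hypothesis, the same exponent $k$ governs the running time of arbitrary algorithms. For the Euclidean norm, by contrast, $O\big((\epsilon/(v-\bar\epsilon))^6\log(|\mathcal S||\mathcal A|)\big)$ bits suffice for every $b$.

## 1 Introduction

The robustness of an RL agent is measured by its value under the strongest perturbation of its observations. Zhang et al. (2020; 2021) find this attack by solving a Markov decision process (MDP) whose actions are all possible perturbations. Sun et al. (2022) show that a much smaller MDP is enough. In their method, PA-AD, a *director* learns about the environment and names a target action, and an *actor* uses the victim's policy to find a perturbation that induces it. For a deterministic victim, $\log|\mathcal A|$ bits pass between them at each step, and no attack strength is lost.

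The reason is that two perturbations inducing the same action are interchangeable. They stop being interchangeable when the current perturbation restricts the next one, which happens in two settings where PA-AD is used. Liang et al. (2024) require perturbations to change slowly, and train against a temporally coupled PA-AD. The Atari victims of Sun et al. read a stack of frames, and an attacker who corrupts the sensor cannot revise a frame that is already stored. This leads to our question:

**When consecutive perturbations are coupled, how small can the director's action space be without weakening the attack?**

To see the difficulty, suppose that fooling the victim will require one of many coordinates to be at $+\epsilon$, while the current action requires most of them to be near $-\epsilon$. The actor must start moving the right coordinate several steps early. The environment keeps branching during those steps, so the director has to prepare the actor for every branch. We show that this effect determines the cost, and we find the exact number of steps involved.

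**Summary of Contributions.** All results concern finite MDPs and deterministic victims.

**(1)** We extend PA-AD with $k$ steps of lookahead. For victims whose decision regions are finite unions of convex sets, it matches the strongest $\bar\epsilon$-coupled attack while changing its perturbation by at most $\bar\epsilon+(2\epsilon-\bar\epsilon)/(k+1)$ per step (Theorem 7).

**(2)** For linear victims and the $\ell_\infty$ norm, we prove that its command length is worst-case optimal among all director-actor pairs, up to an absolute constant. If the coupling is not relaxed at all, the director can need $(|\mathcal S||\mathcal A|)^{\Omega(|\mathcal S|)}$ commands (Theorem 8).

**(3)** In the same setting, we show under the Exponential Time Hypothesis that no algorithm improves the exponent $k$ in the running time (Theorem 9).

**(4)** For temporal coupling in the Euclidean norm, we give a codebook of perturbations that serves every environment. For linear victims its command length is polynomial in $\epsilon/(v-\bar\epsilon)$, logarithmic in $|\mathcal S||\mathcal A|$, and independent of the branching and the dimension (Theorem 10).

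## 2 Preliminaries and Notations

**The Victim.** The environment is an MDP $\mathcal M=\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with a start state $s_0$, finitely many states $\mathcal S\subset\mathbb R^d$, finitely many actions, and rewards in $[0,1]$. It has *branching* $b$ if every $P(\cdot|s,a)$ is supported on at most $b$ states. We take $b\ge2$.

The victim is a fixed map $\pi:\mathbb R^d\to\mathcal A$. It is *linear* if it maximizes affine scores, one per action, breaking ties in a fixed order. We write $\mathcal B=\{\delta:\|\delta\|\le\epsilon\}$, and $\log$ is to base 2.

**Definition 1 (Cells).** A victim has *$Q$ cells* if, for each state $s$, the ball $\mathcal B$ is partitioned into at most $Q$ nonempty convex sets on each of which $\delta\mapsto\pi(s+\delta)$ is constant. We call these sets the cells of $s$.

A linear victim has $Q=|\mathcal A|$ cells. So does any victim whose scores are affine on each ball $s+\mathcal B$. If the scores come from a ReLU network in which at most $u$ neurons change activation within each such ball, we can take $Q=2^u|\mathcal A|$.

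**The Coupled Attacker.** An attack $h$ chooses $\delta_t\in\mathcal B$ from the history up to $s_t$, and the victim plays $\pi(s_t+\delta_t)$. Let $V^h$ be the victim's expected discounted return from $s_0$. Fix linear maps $E,F$ of operator norm at most 1.

**Definition 2 (Drift).** An attack has *drift at most $v$* if $\|E\delta_t-F\delta_{t-1}\|\le v$ always holds for $t\ge1$. We write $V^*(v)$ for the infimum of $V^h$ over these attacks.

Two cases matter to us.

- *Temporal coupling* (Liang et al., 2024). Both $E$ and $F$ are the identity.
- *Frame stacking.* An observation is a stack of frames, $E$ deletes the newest frame, and $F$ deletes the oldest. Drift 0 means that a frame keeps its perturbation while it stays in the stack.

Every attack has drift at most $2\epsilon$, so $V^*(2\epsilon)$ is the quantity studied by Sun et al.

**Definition 3 (Director-Actor Pair).** A *$B$-bit actor* has a set of at most $2^B$ commands. It chooses $\delta_t$ from the states and commands up to time $t$ and the earlier actions. It may depend on $\mathcal S$, $\pi$ and the threat model, but not on $P$ or $R$. A *director* issues one command per step and may depend on everything. The two may share randomness, and their computation is unrestricted.

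The deterministic PA-AD actor is a memoryless example with $B=\log|\mathcal A|$.

## 3 Understanding Coupled Adversaries via Plans

Without coupling, the director can treat the choice of a cell as its action. With coupling, the availability of a cell depends on the entire past. The observation behind our upper bound is that, after a small relaxation of the drift, it is enough to check a bounded window.

**Definition 4 (Plan).** A *plan of depth 0* at $s$ is a cell of $s$. A *plan of depth $k$* at $s$ consists of a cell of $s$, on which the victim plays some action $a$, and a plan of depth $k-1$ at every state in the support of $P(\cdot|s,a)$.

A plan is thus a tree whose nodes $u$ carry a state and a cell $K_u$. It is *feasible* if there are points $x_u\in K_u$ with $\|Ex_w-Fx_u\|\le\bar\epsilon$ whenever $w$ is a child of $u$.

We fix one such solution for each feasible labelled tree. This requires no knowledge of the environment.

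Depth-$k$ plans $T_0,T_1,\dots$ issued along a trajectory $s_0,s_1,\dots$ are *consistent* if, for every $t$, the subtree of $T_t$ at the child $s_{t+1}$ equals $T_{t+1}$ with its last level removed. For $k=0$ there is no condition.

Given feasible consistent plans and $t-k\le\tau\le t$, put $\tau^+=\max(\tau,0)$. Let $x_{\tau,t}$ be the point that the solution of $T_{\tau^+}$ assigns to the node reached by $s_{\tau^+},\dots,s_t$. Our actor plays
$$\delta_t=\frac1{k+1}\sum_{\tau=t-k}^{t}x_{\tau,t}.\tag{1}$$

**Lemma 5 (Averaging).** *The point (1) lies in the root cell of $T_t$, and for $t\ge1$,*
$$\|E\delta_t-F\delta_{t-1}\|\le v_k:=\frac{k\bar\epsilon+2\epsilon}{k+1}.$$

The proof is in Appendix A. Rule (1) adapts averaging fixed horizon control (Lin et al., 2012) to trees.

## 4 PA-AD with Lookahead: Optimality and Limits

We first define the director's problem, and then show that it cannot be made substantially smaller.

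**Definition 6 (Lookahead Policy Adversary MDP $\widehat{\mathcal M}_k$).**

- A state is a pair $(s,p)$, where $p$ is a plan of depth $k-1$ at $s$. At the start, and whenever $k=0$, $p$ is empty.
- An action is a feasible depth-$k$ plan $T$ at $s$ that extends $p$.
- If the root cell of $T$ induces $a$, the reward is $-R(s,a)$. The next state consists of $s'\sim P(\cdot|s,a)$ and the subtree of $T$ at $s'$.

We repeatedly delete states that have no action, and actions that can lead to a deleted state.

For a linear victim and $k=0$, the director picks a reachable target action, as in the deterministic version of PA-AD.

**Theorem 7 (Optimality of Lookahead).** *Fix any norm, any $E,F$ as above, and $0\le\bar\epsilon\le2\epsilon$. Suppose that the victim has $Q$ cells and the environment has branching $b$. An optimal policy of $\widehat{\mathcal M}_k$, combined with the actor (1), gives an attack with drift at most $v_k$ and value at most $V^*(\bar\epsilon)$. The actor uses at most*
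$$2b^k\log(|\mathcal S|Q+1)\ \text{ bits}.$$

For a prescribed drift $v\in(\bar\epsilon,2\epsilon)$, the least $k$ with $v_k\le v$ is
$$k(v)=\Big\lceil\frac{2\epsilon-v}{v-\bar\epsilon}\Big\rceil .$$
One might hope to do better with unequal averaging weights, a sample of the branches, or commands of an entirely different kind. The next theorem rules these out.

**Theorem 8 (Size of the Director).** *Consider the $\ell_\infty$ norm, with either temporal coupling or a stack of two frames. Let $b\ge2$, $k\ge1$ and $0\le\bar\epsilon\le v<v_{k-1}$. There are a linear victim and a family of environments of branching $b$, with $|\mathcal S|\le2b^k$ and differing only in their rewards, such that:*

1. *In every member, the unattacked victim is optimal and has value 1, while $V^*(\bar\epsilon)=0$.*
2. *For every actor with at most $\frac1{200}\,b^k\log(|\mathcal S||\mathcal A|+1)$ bits, there is a member in which every director that keeps the drift at most $v$ leaves the victim a value of at least $0.9$.*

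**Remarks.** (1) Since $v_{k(v)}\le v<v_{k(v)-1}$, both theorems apply with $k=k(v)$. For linear victims they agree within a factor of 400, for all $b$, $\bar\epsilon$ and $v\in(\bar\epsilon,2\epsilon)$. With the choice $\bar\epsilon=\epsilon/5$ of Liang et al., doubling the drift gives $k=8$, and increasing it by 10% gives $k=89$.

(2) When $v=\bar\epsilon<2\epsilon$, Theorem 8 applies to every $k$. So even with two successors per action, an exactly optimal formulation can need $(|\mathcal S||\mathcal A|)^{|\mathcal S|/400}$ commands.

(3) For fixed $\epsilon,\bar\epsilon,v,k$ and growing $b$, a variant of the family needs $\Omega(d)$ bits (Appendix B.2). The director's action space is then exponential in the observation dimension.

**Attacks without a Director.** An attacker could avoid Theorem 8 by giving the actor a model of the environment. The same exponent then appears in the running time. Call the *gap problem* the task of distinguishing $V^*(\bar\epsilon)=0$ from $V^*(v)\ge0.9$, given an environment and a linear victim with rational data of total length $I$. The Exponential Time Hypothesis (ETH) asserts that 3SAT on $n$ variables needs time $2^{\Omega(n)}$.

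**Theorem 9 (Running Time).** *Consider the $\ell_\infty$ norm, with either temporal coupling or a stack of two frames. Fix rationals $0\le\bar\epsilon<v<2\epsilon$, and let $k=k(v)$. The gap problem is NP-hard and can be solved in time $I^{O(b^k)}$. Under ETH, no deterministic algorithm solves it in time $I^{O(b^{k-\alpha})}$ for any fixed $\alpha\in(0,k]$.*

**The Euclidean Norm.** Both lower bounds store many independent choices in the coordinates of a cube. For temporal coupling in a Euclidean ball, the director can be far smaller.

**Theorem 10 (A Euclidean Codebook).** *Consider temporal coupling in the $\ell_2$ norm, a victim with $Q$ cells, and $0<\eta\le2\epsilon$. There is a finite set $\mathcal C\subset\mathcal B$, depending only on the cells and on $\eta$, with*
$$\log|\mathcal C|=O\big((\epsilon/\eta)^6\log(|\mathcal S|Q+1)\big)$$
*and the following property. For all $P,R,\gamma,s_0$ and $\bar\epsilon$, some attack using only perturbations from $\mathcal C$ has drift at most $\bar\epsilon+\eta$ and value at most $V^*(\bar\epsilon)$.*

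Here the director names a codeword and the actor plays it. With $b=2$ and $\bar\epsilon\le\epsilon$, the factor multiplying the logarithm is therefore exponential in $\epsilon/\eta$ for $\ell_\infty$ and polynomial for $\ell_2$.

Theorem 7 is proved in Appendix A, Theorems 8 and 9 in Appendix B, and Theorem 10 in Appendix C.

## 5 Related Work

**Optimal Evasion Attacks.** Zhang et al. (2020; 2021) formulate the optimal attack as an MDP over perturbations. The director-actor decomposition, and its optimality without coupling, are due to Sun et al. (2022, Theorem 7). McMahan et al. (2024) compute optimal attacks in time polynomial in an explicitly listed observation set, and also treat victims with memory that are given as tables. Listing a discretized perturbation ball takes space exponential in $d$, which Theorems 7 and 10 avoid when $Q$ is small.

**Attacks with Temporal Structure.** Liang et al. (2024) introduce temporally coupled perturbations and use a coupled PA-AD attacker. Their guarantee concerns the convergence of training to an approximate equilibrium. Kaplowitz et al. (2026) study equilibria when policies depend on the history. We know of no earlier upper or lower bound on the trade-off between the coupling and the size of the director.

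**Sources of the Techniques.** Averaging staggered finite-window solutions comes from Lin et al. (2012), who use it to bound total switching costs. The final step of Theorem 8 is a random access code bound (Ambainis et al., 2002), and Theorem 9 uses the usual list decoding of label cover. The new ingredient in both is a victim that preserves the attacker's initial commitment for exactly the critical number of steps.

Choosing nearby points from given convex sets is the Lipschitz selection problem. Fefferman and Shvartsman (2018) prove finiteness principles for it with constants that depend on the dimension of the sets. Theorem 10 instead allows an additive error and has no dependence on dimension. Its width estimate follows the layer-by-layer method used for neural networks (Bartlett and Mendelson, 2002).

## 6 Conclusion

The director-actor decomposition extends to coupled perturbations, and for linear victims under the $\ell_\infty$ norm we have determined its worst-case command length up to a constant factor. The lower bounds use specially built, high-dimensional victims, so they do not predict how hard a given trained agent is to attack. We have not treated stochastic victims or the sample complexity of learning the director, and we do not claim that the exponent 6 in Theorem 10 is optimal.

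# Appendix

A randomized attack is a mixture of deterministic ones, so $V^*(\bar\epsilon)$ is an infimum over deterministic attacks. Such an attack $h$ has an *attack tree*, whose nodes are the finite state sequences of positive probability under $h$. Each node carries the perturbation chosen there and the cell containing it.

## A Optimality of Lookahead

**Proof of Lemma 5.** By consistency and induction on $t-\tau^+$, the subtree of $T_{\tau^+}$ reached by $s_{\tau^+},\dots,s_t$ is $T_t$ truncated to depth $k-(t-\tau^+)$. Hence all $k+1$ points in (1) lie in the root cell of $T_t$. That cell is convex, so it contains $\delta_t$.

For $t\ge1$,
$$(k+1)(E\delta_t-F\delta_{t-1})=\sum_{\tau=t-k}^{t-1}(Ex_{\tau,t}-Fx_{\tau,t-1})+(Ex_{t,t}-Fx_{t-k-1,t-1}).$$
Each of the $k$ summands comes from an edge of one solution, so it has norm at most $\bar\epsilon$. The last term has norm at most $2\epsilon$. ∎

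**Proof of Theorem 7.** Every policy of $\widehat{\mathcal M}_k$ issues feasible consistent plans. By Lemma 5, the resulting attack has drift at most $v_k$, and the victim plays the action of each root cell. The victim's value is therefore the negative of the director's value.

Let $h$ be a deterministic attack with drift at most $\bar\epsilon$. The zero attack is one example. At each node of its attack tree, issue the subtree of depth $k$ rooted there. These plans are consistent, and the perturbations of $h$ show that they are feasible.

Every director state visited in this way has an action all of whose successors are also visited. By induction on the deletions, none of these states or actions is deleted. We obtain a history-dependent policy of $\widehat{\mathcal M}_k$ with value $-V^h$. Since $\widehat{\mathcal M}_k$ is a finite discounted MDP, it has an optimal policy. This policy leaves the victim at most $V^h$ for every $h$, and hence at most $V^*(\bar\epsilon)$.

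Finally, a plan fits in a complete $b$-ary tree with $1+b+\dots+b^k\le2b^k$ positions. Each position is blank or carries one of at most $|\mathcal S|Q$ labels. This gives the bound on the number of commands. ∎

## B Lower Bounds

### B.1 A Victim That Preserves Commitments

Rescale so that $\epsilon=1$. Assume $\bar\epsilon\le v<v_{k-1}$, which implies $\bar\epsilon<2$. Put
$$\sigma=2+(k-1)\bar\epsilon-kv,\qquad \kappa=\frac{\sigma}{2k},\qquad \ell=\frac6\sigma .$$
Then $0<\sigma\le2-\bar\epsilon$.

The construction uses variables $i\in[n]$, labels $j\in[m]$ with $m\ge4$, and a complete $b$-ary tree of depth $k$. Each leaf has a collection of *answers*, some of which are marked *correct*. An answer is a set $Y$ of one or two pairs $(i,j)$. It *agrees* with $w\in[m]^n$ if $j=w_i$ for all $(i,j)\in Y$.

**Scores.** The states are the nodes of the tree and an absorbing zero-reward state that ends the episode. The root is $s_0$. A frame has one coordinate for each $(t,i,j)\in[k]\times[n]\times[m]$. Under temporal coupling an observation is one frame, and under frame stacking it is two.

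Write $x^t_{ij}$ for coordinate $(t,i,j)$ of $F\delta$, and $y^t_{ij}$ for that coordinate of $E\delta$. Every node has its own block of actions, with the following scores.

| Node | Action | Score |
|---|---|---|
| root | pass | $0$ |
| root | alarm $i$ | $\sum_j(1+x^1_{ij})-3$ |
| depth $t$, $1\le t<k$ | pass | $0$ |
| depth $t$, $1\le t<k$ | alarm $(i,j)$ | $x^{t+1}_{ij}-y^t_{ij}+\bar\epsilon-\kappa$ |
| leaf | alarm | $0$ |
| leaf | answer $Y$ | $\kappa-\sum_{(i,j)\in Y}(1-y^k_{ij})$ |

One linear victim realizes all the blocks. Add to each frame a gate coordinate for every node. The true frame of node $s$ equals $4m+3$ at its own gate and zero elsewhere. In a stack, the older frame is that of the parent, or zero at the root.

Add the observed gate of $s$ in the newest frame to every score in the block of $s$. The tabulated scores have absolute value at most $2m$ on $\mathcal B$. At $s$, its own block therefore scores at least $2m+2$, and every other block at most $2m+1$. So the victim maximizes the tabulated score within the block of $s$.

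**Dynamics.** Passing gives reward 0 and moves to a uniformly random child. A correct answer gives reward 0 and ends the episode. Every other action gives reward 1 and ends the episode. Take $\gamma=1-1/(100k)$, so that $\gamma^k\ge0.99$.

Without an attack, each root alarm scores $m-3>0$. The victim then earns 1, which is the largest possible return.

**Lemma 11 (Completeness).** *Suppose that for some $w\in[m]^n$, every leaf has exactly one answer agreeing with $w$, and that answer is correct. Then $V^*(\bar\epsilon)=0$.*

*Proof.* Let $\beta_{ij}=1-\bar\epsilon$ if $j=w_i$, and $\beta_{ij}=-1$ otherwise. At time $\tau$, perturb coordinate $(t,i,j)$ by
$$\beta_{ij}+\bar\epsilon\,\mathbf 1[t\le\tau].$$
Do this in both frames if there are two, and leave the gates unperturbed. This attack stays in $\mathcal B$ and has drift at most $\bar\epsilon$.

The root alarms score $-1-\bar\epsilon$, and the alarms at the other inner nodes score $-\kappa$. The victim therefore passes until it reaches a leaf. There the agreeing answer scores $\kappa>0$, and every other answer scores at most $\kappa-(2-\bar\epsilon)<0$. The victim gives the correct answer and earns nothing. ∎

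The first perturbation $\delta_0$ defines a list for each variable. If the victim does not pass under $\delta_0$, all lists are empty. Otherwise let
$$\mathcal L_i=\{j:\ 1+x^1_{ij}(0)\ge\sigma/2\},$$
where the argument in parentheses is the time. Passing implies $\sum_j(1+x^1_{ij}(0))\le3$, and the terms are nonnegative. Hence $|\mathcal L_i|\le\ell$.

Call a leaf *covered* if it has a correct answer $Y$ with $j\in\mathcal L_i$ for all $(i,j)\in Y$.

**Lemma 12 (Soundness).** *If an attack has drift at most $v$, and its expected fraction of covered leaves is $p$, then the victim's value is at least $0.99(1-p)$.*

*Proof.* Draw the environment's path to a leaf in advance. The leaf is uniform and independent of $\delta_0$. Suppose that the victim earns nothing. Then it passes at times $0,\dots,k-1$ and gives a correct answer $Y$ at time $k$.

Fix $(i,j)\in Y$ and drop these subscripts. The answer has nonnegative score, and all coordinates are at most 1, so $y^k(k)\ge1-\kappa$. The drift bound and the passes give
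$$y^t(t)\le x^t(t-1)+v\quad(1\le t\le k),\qquad x^{t+1}(t)\le y^t(t)-\bar\epsilon+\kappa\quad(1\le t<k).$$
Chaining these inequalities yields
$$1-\kappa\le x^1(0)+kv-(k-1)(\bar\epsilon-\kappa).$$
This rearranges to $1+x^1(0)\ge\sigma-k\kappa=\sigma/2$, so the leaf is covered. With probability at least $1-p$, the victim therefore earns reward 1 by time $k$. ∎

### B.2 Proof of Theorem 8

Take $n=b^k$ and identify the leaves with the variables. Leaf $i$ has the answers $\{(i,j)\}$ for $j\in[m]$. In the environment $\mathcal M_w$, where $w\in[m]^n$, only $\{(i,w_i)\}$ is correct. The victim, states and transitions do not depend on $w$. Lemma 11 gives part 1.

Consider a $B$-bit actor, and fix its private and shared randomness. Each possible first command $c$ determines $\delta_0$, and hence lists that do not depend on $w$. The number of leaves it covers in $\mathcal M_w$ is
$$Z_c(w)=|\{i:w_i\in\mathcal L_i\}|.$$
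Suppose that $r=m/\ell>1$, and let $w$ be uniform. Its coordinates are independent, so
$$\mathbb E\,r^{Z_c}\le(1+r\ell/m)^n=2^n.$$
By Jensen's inequality,
$$r^{\mathbb E\max_cZ_c}\le\sum_c\mathbb E\,r^{Z_c}\le2^{B+n}.$$
Take logarithms and average over the actor's randomness. There is then a fixed $w$ for which, under every director, the expected fraction of covered leaves satisfies
$$p\le\frac{B/n+1}{\log r}.\tag{2}$$
If $\log r\ge25$ and $B\le\frac n{20}\log r$, then $p\le0.09$. Lemma 12 gives a value of at least $0.99\cdot0.91>0.9$.

Choose $m=\lceil\max(n,\ell^2,2^{50})\rceil$, so that $\log r\ge\frac12\log m\ge25$. We have $|\mathcal S|\le2n$ and $|\mathcal A|\le2n(nm+1)$, and hence $|\mathcal S||\mathcal A|+1\le m^5$. Therefore
$$\frac n{200}\log(|\mathcal S||\mathcal A|+1)\le\frac n{40}\log m\le\frac n{20}\log r,$$
which proves part 2. ∎

For Remark (3), take $m=\lceil2^{25}\ell\rceil$ instead. By (2), $n$ bits are not enough, while $d\le2(km+2)n=O(n)$.

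### B.3 Proof of Theorem 9

**Upper bound.** There are at most $(|\mathcal S||\mathcal A|+1)^{2b^k}$ plans. Feasibility of a plan is a system of weak and strict linear inequalities, and can be decided in time polynomial in its size. We can therefore build and solve $\widehat{\mathcal M}_k$ in time $I^{O(b^k)}$. By Theorem 7, the resulting victim value lies between $V^*(v)$ and $V^*(\bar\epsilon)$, which decides the gap problem.

**Lower bound.** A label cover instance is a bipartite graph with a set of allowed label pairs on each edge. We use the following theorem of Moshkovitz and Raz (2010).

> For every fixed $\zeta>0$, a 3SAT formula of size $N$ can be mapped in polynomial time to a label cover instance with $M=N^{1+o(1)}$ edges and an alphabet of constant size. If the formula is satisfiable, some labelling satisfies every edge. Otherwise every labelling satisfies at most a $\zeta$ fraction of the edges.

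Take $\zeta=0.04/\ell^2$ and $b=\max(2,\lceil M^{1/k}\rceil)$. In the construction of B.1, use the vertices as variables and pad the alphabet to size $m\ge4$. Assign the edges to the $b^k$ leaves cyclically, so that each edge receives at most a $2/M$ fraction of the leaves. At a leaf with edge $(i,i')$, the answers are the sets $\{(i,j),(i',j')\}$ with $(j,j')$ allowed, and all of them are correct. The instance has length $I=\mathrm{poly}(N)$.

If the formula is satisfiable, Lemma 11 gives $V^*(\bar\epsilon)=0$.

Suppose it is not, and let some $\delta_0$ cover a fraction $p$ of the leaves. Then at least a $p/2$ fraction of the edges have an allowed pair within their two lists. Choosing a uniform label from each nonempty list satisfies, in expectation, at least a $p/(2\ell^2)$ fraction of the edges. Hence $p\le0.08$, and Lemma 12 gives $V^*(v)\ge0.9$. This proves NP-hardness.

An algorithm with running time $I^{O(b^{k-\alpha})}$ would decide 3SAT in time $2^{N^{1-\alpha/k+o(1)}}$. This contradicts ETH, which by sparsification also holds with the number of clauses as the parameter (Impagliazzo et al., 2001). ∎

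## C A Codebook for the Euclidean Norm

The Gaussian width of a compact set $X\subset\mathbb R^d$ is $\omega(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use four standard facts.

- **(F1)** If $f$ is 1-Lipschitz, then $\omega(f(X))\le\omega(X)$. This is the Sudakov–Fernique inequality (Vershynin, 2018, Chapter 7).
- **(F2)** The set $X$ has a $\rho$-net whose size has logarithm $O(\omega(X)^2/\rho^2)$. This is Sudakov's minoration (same chapter).
- **(F3)** If $X_1,\dots,X_N\subset\mathcal B$, then $\omega(\bigcup_iX_i)\le\max_i\omega(X_i)+\epsilon\sqrt{2\ln N}$. Indeed, each supremum is an $\epsilon$-Lipschitz function of $g$, and is therefore sub-Gaussian with variance factor $\epsilon^2$ (Boucheron et al., 2013, Theorem 5.5).
- **(F4)** Let $\Phi$ be convex with an $L$-Lipschitz gradient, and let $x^*$ minimize it over a closed convex set. Projected gradient descent with step $1/L$, started at any $x^0$, satisfies $\Phi(x^n)-\Phi(x^*)\le L\|x^0-x^*\|^2/(2n)$ (Beck and Teboulle, 2009, Theorem 3.1).

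Let $K_1,\dots,K_N$, with $N\le|\mathcal S|Q$, be the cells of all states. Let $\Pi_i$ be the Euclidean projection onto the closure $\overline K_i$. Define compact convex subsets of $\mathcal B$ by
$$X_0=\{0\},\qquad X_{j+1}=\operatorname{conv}\bigcup_{i\le N}\Pi_i(X_j).$$
Projections are 1-Lipschitz, and taking a convex hull preserves width. Hence (F1) and (F3) give
$$\omega(X_n)\le n\epsilon\sqrt{2\ln N}.\tag{3}$$
The next lemma moves any attack into this set, which does not depend on the environment.

**Lemma 13.** *Consider the tree of an attack with drift at most $\bar\epsilon$, and let $K_u$ be the cell at node $u$. For every $n\ge1$ there are points $x_u\in\overline K_u\cap X_n$ such that $\|x_u-x_w\|\le\bar\epsilon+2\epsilon/\sqrt n$ on every edge $uw$.*

*Proof.* Each set $\overline K_u\cap X_n$ is compact and convex. It is nonempty because it contains the projection of $X_{n-1}$ onto $\overline K_u$. By compactness of the product of these sets, it suffices to treat a finite subtree.

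The excess of an edge, $(\|x_u-x_w\|-\bar\epsilon)_+$, is a continuous convex function of $x$. By the minimax theorem, it therefore suffices to find, for each probability distribution $p$ on the edges, points whose mean excess under $p$ is at most $2\epsilon/\sqrt n$.

Put $\mu_u=\frac12\sum_wp_{uw}$, where $w$ ranges over the neighbours of $u$. Then $\sum_u\mu_u=1$. Nodes with $\mu_u=0$ can be placed arbitrarily, so discard them. Use the Hilbert norm $\|x\|_\mu^2=\sum_u\mu_u\|x_u\|^2$, and define
$$\Phi(x)=\frac12\sum_{uw}p_{uw}\,(\|x_u-x_w\|-\bar\epsilon)_+^2 .$$

The function $z\mapsto\frac12(\|z\|-\bar\epsilon)_+^2$ is half the squared distance to a ball. It is convex, and its gradient is 1-Lipschitz and has the form $a(z)z$ with $a(z)\in[0,1]$. Also,
$$\sum_{uw}p_{uw}\|x_u-x_w\|^2\le4\|x\|_\mu^2.$$
Thus $\Phi$ is convex with a 4-Lipschitz gradient in the norm $\|\cdot\|_\mu$.

A projected gradient step of size $1/4$ over $\prod_u\overline K_u$ replaces $x_u$ by the projection onto $\overline K_u$ of
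$$x_u+\sum_w\frac{p_{uw}\,a(x_u-x_w)}{4\mu_u}\,(x_w-x_u).$$
The coefficients in the sum are nonnegative and total at most $1/2$. This point is therefore a convex combination of $x_u$ and its neighbours. Starting from $x^0=0$, induction gives $x^j_u\in\overline K_u\cap X_j$ for all $j\ge1$.

The perturbations of the original attack form a feasible point with $\Phi=0$ and norm at most $\epsilon$. By (F4), $\Phi(x^n)\le2\epsilon^2/n$. By Cauchy–Schwarz, the mean excess of $x^n$ is at most $\sqrt{2\Phi(x^n)}\le2\epsilon/\sqrt n$. ∎

**Proof of Theorem 10.** Take $n=\lceil16\epsilon^2/\eta^2\rceil$ and $\rho=\eta/12$. By (3) and (F2), $X_n$ has a $\rho$-net $\mathcal N$ with
$$\log|\mathcal N|=O\big(n^2\epsilon^2\rho^{-2}\log N\big)=O\big((\epsilon/\eta)^6\log N\big).$$
For each $y\in\mathcal N$ and each cell within distance $\rho$ of $y$, put into $\mathcal C$ one point of that cell within distance $2\rho$ of $y$. Then $|\mathcal C|\le N|\mathcal N|$, which gives the stated size.

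Let $h$ be a deterministic attack with drift at most $\bar\epsilon$, and apply Lemma 13. Each $x_u$ is within $3\rho$ of a codeword that lies in $K_u$ itself. Playing these codewords induces the same actions as $h$, and the drift is at most
$$\bar\epsilon+2\epsilon/\sqrt n+6\rho\le\bar\epsilon+\eta .$$

Attacks from $\mathcal C$ with this drift are the policies of a finite MDP whose state records $s_t$ and the previous codeword. It has no dead ends, since a codeword can always be repeated. Its optimal policy leaves the victim at most $V^h$ for every $h$ as above, and hence at most $V^*(\bar\epsilon)$. ∎
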